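\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\QP}{\mathbb{Q}_{\geq 0}}
\newcommand{\RP}{\mathbb{R}_{\geq 0}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Gw}{\overline{\mathsf{G}}}
\newcommand{\Row}{\mathsf{Row}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\sym}[1]{\mathtt{#1}}
\newcommand{\EMC}{\exists\mathrm{MC}}
\newcommand{\AMC}{\forall\mathrm{MC}}
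\newcommand{\MITLz}{\ensuremath{\mathrm{MITL}_{0,\infty}}}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Acc}{Acc}
\newcommand{\problem}[3]{\par\medskip\noindent\textbf{#1}\\
\begin{tabular}{@{}ll}\textbf{INPUT:}&#2\\ \textbf{QUESTION:}&#3\end{tabular}\par\medskip}

\title{MTL-Model Checking of One-Clock Parametric Timed Automata\\ is Undecidable for Integer Parameters\\ and Highly Undecidable for Real Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter valuation of a parametric timed automaton is safe for a formula of metric temporal logic (MTL) if every finite timed word accepted under it satisfies the formula. In 2014, Quaas showed that MTL-model checking is undecidable with one clock and one rational parameter. The cases of integer parameters and of lower bound/upper bound (L/U) automata were left open. We settle both. The existence of a safe valuation is undecidable, over the integers, rationals or reals, for a fixed L/U automaton with one location, one clock that is never reset, and a single parametric guard $x\geq p$. Whether all integer valuations are safe is undecidable for another fixed one-clock automaton, but decidable for L/U automata and for automata without resets. For a third fixed one-clock automaton, the existence of a safe real valuation is $\Sigma^1_1$-complete, even for formulae without punctual intervals. With matching upper bounds, this determines the degree of unsolvability of both questions for one-clock automata, for MTL and its fragment MITL, over all three parameter domains.
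\end{abstract}

\section{Introduction}

The timing constants of a real-time system are often chosen late in its design. Parametric timed automata~\cite{AHV93} model this situation: they are timed automata~\cite{AD94} whose guards may compare a clock with an unknown. Requirements on such systems are commonly written in metric temporal logic (MTL). Call a valuation of the unknowns \emph{safe} if all finite behaviours of the resulting automaton meet the requirement. By a theorem of Ouaknine and Worrell~\cite{OW07}, one can decide whether a given rational valuation is safe in the pointwise semantics. A designer would also like to know whether \emph{some} valuation is safe, and whether \emph{every} valuation is. We call these the existential and the universal model checking problem.

Quaas~\cite{Qua14} proved that MTL-model checking is undecidable for deterministic automata with one clock $x$ and one rational parameter $p$. In that proof, the guard $x=p$ cuts a unit interval into $1/p$ equal pieces, so both the equality test and small values of $p$ are essential. The paper closes by asking about L/U automata, in which no parameter is both a lower and an upper bound, and by noting that the proof fails for integer parameters. Andr\'e's survey~\cite[Sect.~4.3]{And19} records the integer case as open, and we know of no later solution to either question.

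The two model checking problems have to be kept apart here. The problem defined in~\cite{Qua14} is the existential one, and this is also the meaning of ``model checking'' in our title. The reduction in~\cite{Qua14} concerns the existence of an \emph{unsafe} valuation, so what it establishes is undecidability of the universal one. (The value $p=2$ is safe in every instance that it produces.) We treat both problems and find that they behave differently.

We strengthen the theorem of~\cite{Qua14} in three ways. Each time the automaton is \emph{fixed} and deterministic, with one location, one clock and one parameter.
\begin{itemize}
\item The existential problem is undecidable for an L/U automaton whose clock is never reset and whose only parametric guard is $x\geq p$. The parameter may range over the integers, the rationals or the reals.
\item The universal problem is undecidable for an integer parameter. One guard $x\geq p$, one reset and one guard $x\leq p$ suffice. The problem becomes decidable if lower bounds, resets or upper bounds of this kind are disallowed.
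\item For a rational or real parameter, both problems are undecidable for the fragment \MITLz{} of MTL, which has no punctual intervals. For a real parameter, the existential problem is $\Sigma^1_1$-complete. It thus lies outside the arithmetical hierarchy, although only finite words are involved.
\end{itemize}
Matching upper bounds yield the classification in Table~\ref{tab}.

\paragraph{\em Related work}
Emptiness of parametric timed automata is undecidable with three parametric clocks~\cite{AHV93}, and, by a recent preprint of Tan and Wang~\cite{TW26}, with two clocks and two integer parameters. For one parametric clock and integer parameters, Bene\v{s} et al.~\cite{BBLS15} show that one can decide whether the language is non-empty for some valuation, and whether it is empty for some valuation. The same two questions are decidable for L/U automata with integer parameters~\cite{HRSV02,BL09}. Our first two results therefore concern classes in which reachability questions can be answered.

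These two results use the encoding of computations with insertion errors in MTL, which is due to Ouaknine and Worrell~\cite{OW06,OW07}. For the first one we adapt Mayr's technique for lossy counter machines~\cite{May03}, in which a simulation is restarted again and again with a changing space budget. For the second one we follow Quaas in excluding errors by comparing the first configuration with the last. What we add is a conversion of the size of a configuration into elapsed time, which an integer parameter can measure.

The third result builds on Miller's representation of counter values by multiples of a constant~\cite{Mil00}. Miller used it to prove undecidability for timed automata with an irrational constant, and for one parametric and three ordinary clocks with a rational parameter. We move the ordinary clocks into the formula, in the manner of the usual logical descriptions of runs (see, e.g.,~\cite{HRS98}). For the universal problem, this is essentially a transfer of Miller's theorem. For the existential problem over the rationals we also detect counter overflow, as in~\cite{BBLS15}. The new step leads to $\Sigma^1_1$-hardness: the simulated machine uses the parameter to store its counters and at the same time reads its continued fraction expansion.

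\section{Parametric Timed Automata}

We write $\N$, $\QP$ and $\RP$ for the non-negative integers, rationals and reals, and $\D$ for any one of these sets. The fractional part of a real $t$ is $\fr(t)=t-\lfloor t\rfloor$. A \emph{timed word} over a finite alphabet $\Sigma$ is a sequence $(a_1,t_1)\dots(a_n,t_n)$ with $n\geq1$, $a_i\in\Sigma$ and real timestamps $0\leq t_1\leq\dots\leq t_n$.

A \emph{parametric timed automaton} $\A$ has finite sets of clocks, parameters, locations and edges. Some locations are initial and some are final. An edge has a source and a target location, a letter, a guard and a set of clocks to be reset. A guard is a conjunction of constraints $x\sim c$, where $x$ is a clock, ${\sim}\in\{<,\leq,=,\geq,>\}$, and $c$ is a parameter or an element of $\N$. A clock is \emph{parametric} if some guard compares it with a parameter. A \emph{timed automaton} has no parameters.

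A \emph{valuation over $\D$} is a map $\pi$ from the parameters to $\D$. A \emph{$\pi$-run} follows a non-empty path of edges from an initial location, taking the edges at times $0\leq t_1\leq\dots\leq t_n$. When an edge is taken, the value of a clock is the time since the latest earlier edge that reset it, or since time $0$ if there is none. These values must satisfy the guard, with each parameter $p$ read as $\pi(p)$. The language $L_\pi(\A)$ consists of the timed words read along $\pi$-runs that end in a final location. Time is dense for every choice of $\D$. If there is just one parameter $p$, we identify it with its value and write $L_p(\A)$.

The automaton is \emph{deterministic} if it has one initial location and no two distinct edges with the same source and letter have jointly satisfiable guards. It is \emph{reset-free} if no edge resets a clock. It is an \emph{L/U automaton}~\cite{HRSV02} if every parameter is either a \emph{lower bound}, occurring only in constraints $x\geq p$ and $x>p$, or an \emph{upper bound}, occurring only in constraints $x\leq p$ and $x<p$.

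A \emph{loop automaton} has one clock $x$, one parameter $p$, one location that is both initial and final, and exactly one edge for each letter. It is deterministic. We specify it by listing the edges that have a guard or a reset.

\begin{example}\label{ex}
Let $H=\{\sym{start},\sym{grow},\sym{init},\sym{step},\sym{drop},\sym{halt},\sym{end}\}$, and let $\Gamma$ be a finite alphabet disjoint from $H$, to be fixed in Section~\ref{sec:tm}. Our lower bounds use the following loop automata.
\begin{center}
\begin{tabular}{lll}
& alphabet & edges with a guard or a reset\\ \hline
$\A_1$ & $H\cup\Gamma$ & $\sym{start}\colon x=0$;\quad $\sym{init}\colon x\geq p$\\
$\A_2$ & $H\cup\Gamma$ & $\sym{start}\colon x=0$;\quad $\sym{init}\colon x\geq p$;\quad $\sym{halt}\colon x:=0$;\quad $\sym{end}\colon x\leq p$\\
$\A_3$ & $\{\sym{reset},\sym{test},\sym{skip},\bullet\}$ & $\sym{reset}\colon x:=0$;\quad $\sym{test}\colon x=p$
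\end{tabular}
\end{center}
Note that $\A_1$ is a reset-free L/U automaton. All three automata have a non-empty language for every value of $p$.
\end{example}

\section{Metric Temporal Logic}

MTL formulae over $\Sigma$ are given by
\[\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\U_I\varphi,\]
where $a\in\Sigma$ and $I\subseteq\RP$ is a non-empty interval with endpoints in $\N\cup\{\infty\}$. The fragment MITL~\cite{AFH96} forbids \emph{punctual} intervals $[c,c]$. Its fragment \MITLz{} also requires each interval to have left endpoint $0$ or right endpoint $\infty$.

As in~\cite{Qua14}, we use the pointwise semantics with strict until. At position $i$ of a timed word $w=(a_1,t_1)\dots(a_n,t_n)$, the formula $a$ holds if $a_i=a$. The formula $\varphi\U_I\psi$ holds at $i$ if there is $j>i$ with $t_j-t_i\in I$ such that $\psi$ holds at $j$ and $\varphi$ holds at all $k$ with $i<k<j$. The word $w$ is a \emph{model} of $\varphi$ if $\varphi$ holds at position $1$, and $L(\varphi)$ is the set of models.

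We omit the subscript $[0,\infty)$ and write ${=}c$ for $[c,c]$. Besides the Boolean abbreviations we use
\[\X_I\varphi=\false\U_I\varphi,\qquad \F_I\varphi=\true\U_I\varphi,\qquad \G_I\varphi=\neg\F_I\neg\varphi,\qquad \Gw\varphi=\varphi\wedge\G\varphi,\]
and $\X^j$ for $j$ nested occurrences of $\X$. Inside a formula, a set of letters stands for their disjunction.

A valuation $\pi$ is \emph{safe} for $(\A,\varphi)$ if $L_\pi(\A)\subseteq L(\varphi)$. Thus $\pi$ is unsafe for $(\A,\neg\psi)$ exactly when $L_\pi(\A)$ contains a model of $\psi$.

\problem{Existential Model Checking Problem $\EMC(\D)$}{A parametric timed automaton $\A$ and a formula $\varphi$.}{Is some valuation over $\D$ safe for $(\A,\varphi)$?}
\problem{Universal Model Checking Problem $\AMC(\D)$}{A parametric timed automaton $\A$ and a formula $\varphi$.}{Is every valuation over $\D$ safe for $(\A,\varphi)$?}

Our upper bounds rely on three known results.
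\begin{itemize}
\item[(K1)] It is decidable whether every finite timed word accepted by a given timed automaton is a model of a given MTL formula~\cite{OW07}.
\item[(K2)] From an MITL formula $\varphi$ one can compute a timed automaton with language $L(\varphi)$ (\cite{AFH96}; see~\cite{BEG13,HKMMP25} for the pointwise semantics).
\item[(K3)] Given an automaton $\B$ with one parametric clock and any number of other clocks and of parameters, it is decidable whether $L_\pi(\B)\neq\emptyset$ for some valuation $\pi$ over $\N$, and whether $L_\pi(\B)=\emptyset$ for some valuation $\pi$ over $\N$~\cite[Theorem~2]{BBLS15}.
\end{itemize}

\section{Main Results}

Completeness refers to computable many-one reductions. Recall that $\Sigma^0_1$ is the class of recursively enumerable sets and $\Pi^0_1$ the class of their complements. A set is in $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by existential quantifiers over sets of integers~\cite{Rog67}.

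\begin{theorem}\label{thm:main}
The following holds when the automaton is fixed and the formula is the only input.
\begin{itemize}
\item[(a)] For $\A_1$ and MTL, the problem $\EMC(\D)$ is $\Sigma^0_1$-complete for each $\D\in\{\N,\QP,\RP\}$.
\item[(b)] For $\A_2$ and MTL, the problem $\AMC(\D)$ is $\Pi^0_1$-complete for each $\D\in\{\N,\QP,\RP\}$.
\item[(c)] For $\A_3$ and \MITLz, the problems $\AMC(\QP)$ and $\AMC(\RP)$ are $\Pi^0_1$-complete, $\EMC(\QP)$ is $\Sigma^0_1$-complete, and $\EMC(\RP)$ is $\Sigma^1_1$-complete.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:table}
For parametric timed automata with one clock and any number of parameters, the model checking problems have the status shown in Table~\ref{tab}.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll|ccc|ccc}
&&\multicolumn{3}{c|}{$\EMC$}&\multicolumn{3}{c}{$\AMC$}\\
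one-clock automata & logic & $\N$&$\QP$&$\RP$&$\N$&$\QP$&$\RP$\\ \hline
L/U; reset-free & MITL & dec.&dec.&dec.&dec.&dec.&dec.\\
L/U; reset-free & MTL & $\Sigma^0_1$&$\Sigma^0_1$&$\Sigma^0_1$&dec.&dec.&dec.\\
all & MITL & dec.&$\Sigma^0_1$&$\Sigma^1_1$&dec.&$\Pi^0_1$&$\Pi^0_1$\\
all & MTL & $\Sigma^0_1$&$\Sigma^0_1$&$\Sigma^1_1$&$\Pi^0_1$&$\Pi^0_1\,{}^\dagger$&$\Pi^0_1$
\end{tabular}
\caption{Each problem is decidable (dec.) or complete for the class shown. The first two rows hold for each of the two classes of automata. The reduction in~\cite{Qua14} gives the lower bound marked~$\dagger$. The MITL entries over $\N$ are immediate from (K2) and (K3).}
\label{tab}
\end{table}

Sections~\ref{sec:tm}--\ref{sec:excl} give the reductions for parts (a) and (b) of Theorem~\ref{thm:main}, and Sections~\ref{sec:rot}--\ref{sec:red} those for part (c). Section~\ref{sec:upper} supplies the upper bounds and concludes both proofs.

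\subsection{Turing Machines}\label{sec:tm}

Fix a $\Sigma^0_1$-complete set $K$ of positive integers. Fix also a deterministic Turing machine $\M$ with a one-way infinite tape, state set $Q$, and tape alphabet $\Lambda$ containing an end marker $\triangleright$, the letter $1$ and the blank $\square$. On input $e\geq1$, it starts in a non-halting state $q_0$ on the first cell of the tape $\triangleright\,1^e\,\square\square\cdots$. It never moves off the left end, and it halts exactly if $e\in K$. We arrange that $\M$ visits every cell if it does not halt, by letting it mark a fresh cell after each step of the original computation.

Let $\Gamma=\Lambda\cup(Q\times\Lambda)$. Let $\Gamma_{\rm head}=Q\times\Lambda$ be the set of \emph{head letters}, and $\Gamma_{\rm halt}\subseteq\Gamma_{\rm head}$ the set of \emph{halting letters}, those with a halting state. Configurations are written as sequences over $\Gamma$ in the usual way, and a halting configuration is its own successor. There is a function $f\colon\Gamma^3\to\Gamma$ that gives the next letter of a cell from the current letters of its left neighbour, itself and its right neighbour, where a missing neighbour counts as $\square$. For $u=b_1\dots b_k\in\Gamma^*$, let $\nxt(u)$ be the word of length $k$ whose $j$-th letter is $f(b_{j-1},b_j,b_{j+1})$, with $b_0=b_{k+1}=\square$.

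For $k>e$ put $\iota_{e,k}=(q_0,\triangleright)\,1^e\,\square^{k-e-1}$. The \emph{$k$-trace} of $e$ is the sequence $\iota_{e,k},\nxt(\iota_{e,k}),\nxt^2(\iota_{e,k}),\dots$. It lists the first $k$ cells of the configurations of $\M$ for as long as the head stays within them. If the head leaves them, the trace has no head letter from then on. Call a word \emph{full} if it ends in a head letter. The word $\iota_{e,k}$ is not full and has no halting letter. By the choice of $\M$:
\begin{itemize}
\item[(T1)] If $e\notin K$, then for every $k>e$ the $k$-trace contains a full word and no halting letter.
\item[(T2)] If $e\in K$, then for some $k>e$ the $k$-trace contains a halting letter and no full word.
\end{itemize}

\subsection{Encoding Computations with Insertions}\label{sec:enc}

Let $\Sigma=H\cup\Gamma$. Positions with a letter in $H$ are called \emph{headers}, and the others \emph{cells}. We divide a timed word into rows of duration one, each consisting of a header followed by cells. The header announces whether the next row should be longer, of the same length, or shorter. Accordingly, let
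\[H_+=\{\sym{start},\sym{grow}\},\qquad H_0=\{\sym{init},\sym{step}\},\qquad H_-=\{\sym{drop},\sym{halt}\}.\]
Put $\hat a=a$ for $a\in\Gamma$ and $\hat a=\square$ for $a\in H$, and let $\Row\,\varphi$ abbreviate $\varphi\wedge\G_{(0,1)}\varphi$. For $e\geq1$, let $\gamma_e$ be the conjunction of
\begin{align}
&\sym{start}\wedge\Gw\,\neg\X_{=0}\true,\label{g1}\\
&\Gw\big((H\wedge\neg\sym{end})\to(\Gamma\U_{=1}H)\big)\wedge\Gw(\sym{end}\to\G\,\Gamma),\label{g2}\\
&\Gw\big(H_+\to(\G_{(0,1)}\F_{=1}\true\wedge\Row(\X H\to\F_{=1}\X\,\Gamma))\big),\label{g3}\\
&\Gw\Big(H_0\to\Row\bigwedge_{a,c\in\Sigma,\ b\in\Gamma}\big((a\wedge\X b\wedge\X\X c)\to\X\F_{=1}f(\hat a,b,\hat c)\big)\Big),\label{g4}\\
&\Gw\big(H_-\to\G_{(0,1)}(\X\,\Gamma\to\F_{=1}\true)\big),\label{g5}\\
&\Gw\Big(\sym{init}\to\Big(\X(q_0,\triangleright)\wedge\bigwedge_{j=2}^{e+1}\X^j1\wedge\X^{e+1}(\square\U H)\Big)\Big).\label{g6}
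\end{align}
By \eqref{g1} and \eqref{g2}, a model of $\gamma_e$ has strictly increasing timestamps, and its sequence of letters has the form
\begin{equation}\label{rows}
h_0u_0\;h_1u_1\;\dots\;h_Nu_N\qquad(h_i\in H,\ u_i\in\Gamma^*),
\end{equation}
where $h_0=\sym{start}$ and $h_N$ is the only occurrence of $\sym{end}$. Moreover, $h_i$ occurs exactly $i$ time units after $h_0$. We call $h_iu_i$ \emph{row $i$}, with \emph{content} $u_i$ and \emph{width} $n_i=|u_i|$.

\begin{lemma}\label{lem:rows}
In every model of $\gamma_e$, the following holds for all $i<N$.
\begin{itemize}
\item[(i)] If $h_i\in H_+$, then $n_{i+1}\geq n_i+1$.
\item[(ii)] If $h_i\in H_0$, then $n_{i+1}\geq n_i$, and in the case of equality $u_{i+1}=\nxt(u_i)$.
\item[(iii)] If $h_i\in H_-$, then $n_{i+1}\geq n_i-1$.
\item[(iv)] If $h_i=\sym{init}$, then $n_i>e$ and $u_i=\iota_{e,n_i}$.
\end{itemize}
\end{lemma}
\begin{proof}
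Evaluated at $h_i$, the modality $\G_{(0,1)}$ ranges over exactly the cells of row $i$. Define the \emph{copy} of a position to be the position one time unit later, if there is one. The copy of a cell of row $i$ is a cell of row $i+1$, and copying is injective and preserves order.

For (i), formula \eqref{g3} gives every cell of row $i$ a copy. It also says that the copy of the last position of the row, which is $h_i$ if $n_i=0$, is followed by a cell. This cell belongs to row $i+1$ and comes after all copies. For (ii), formula \eqref{g4} gives the $j$-th cell a copy that carries the $j$-th letter of $\nxt(u_i)$. If $n_{i+1}=n_i$, then row $i+1$ has no other cells. For (iii), formula \eqref{g5} gives a copy to all cells but the last. Finally, (iv) restates \eqref{g6}.
\end{proof}

The inequalities can be strict, because a row may contain \emph{inserted} cells that the previous row did not ask for. Call an untimed word of the form \eqref{rows} \emph{exact} if it satisfies (i)--(iv) and the inequalities in (i)--(iii) are equalities. If $k$ is its maximal width, its \emph{standard timing} puts $h_i$ at time $i$ and the $j$-th cell of row $i$ at time $i+j/(k+1)$. In this timing, the copy of the $j$-th cell of a row is the $j$-th cell of the next row whenever that cell exists. Inspecting \eqref{g1}--\eqref{g6} then shows that the standard timing of an exact word is a model of $\gamma_e$.

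\subsection{Ruling Out Insertions}\label{sec:excl}

We restrict the sequence $h_0\dots h_N$ of headers to one of the patterns
\[P_1=\sym{start}\ \sym{grow}^*\,(\sym{init}\ \sym{step}^*\,\sym{drop})^+\,\sym{end},\qquad
P_2=\sym{start}\ \sym{grow}^*\,\sym{init}\ \sym{step}^*\,\sym{halt}\ \sym{drop}^*\,\sym{end}.\]
For $\ell\in\{1,2\}$, let $S_\ell(h)$ be the set of letters that may directly follow $h$ in $P_\ell$. No letter is written twice in $P_\ell$. Hence a model of $\gamma_e$ follows $P_\ell$ exactly if it satisfies
$\mu_\ell=\Gw\bigwedge_{h\in H\setminus\{\sym{end}\}}(h\to\F_{=1}S_\ell(h))$.

The first reduction tolerates insertions. It forces the width to descend from a large value to a small one, and a given width can be passed only by a simulation in which nothing is inserted. Let
\[\alpha_e=\gamma_e\wedge\mu_1\wedge\G\big(\sym{drop}\to(\Gamma\U(\Gamma_{\rm head}\wedge\X H))\big)\wedge\G(\sym{end}\to\neg\X^{e+1}\true).\]
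The last two conjuncts say that every $\sym{drop}$ row has full content and that $n_N\leq e$.

\begin{lemma}\label{lem:descent}
\begin{itemize}
\item[(a)] Let $e\notin K$, $k>e$ and $0\leq n<k$. There is an exact word of maximal width $k$, with $n_0=n$ and with first $\sym{init}$ header $h_{k-n}$, whose standard timing is a model of $\alpha_e$.
\item[(b)] Let $e\in K$. There is an integer $k>e$ such that, in every model of $\alpha_e$, all $\sym{init}$ rows have width less than $k$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Begin with blank rows of widths $n,\dots,k-1$, the first with header $\sym{start}$ and the others with header $\sym{grow}$. For $m=k,k-1,\dots,e+1$ in turn, append the words of the $m$-trace up to and including the first full one, which exists by (T1). Such a block has at least two rows, and we give them the headers $\sym{init}\ \sym{step}^*\,\sym{drop}$. Finish with the row $\sym{end}\,\square^e$. This word has the required properties.

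(b) Take $k$ from (T2), and suppose that a model of $\alpha_e$ has an $\sym{init}$ row of width at least $k$. Let row $i$ be the last such row, and let row $j$ be the first $\sym{drop}$ row after it. Row $j+1$ is either a later $\sym{init}$ row or the $\sym{end}$ row. In both cases $n_{j+1}\leq k-1$. Lemma~\ref{lem:rows}(ii) and (iii) give
\[k\leq n_i\leq n_{i+1}\leq\dots\leq n_j\leq n_{j+1}+1\leq k.\]
So rows $i,\dots,j$ all have width $k$, and $u_j=\nxt^{j-i}(\iota_{e,k})$ by Lemma~\ref{lem:rows}(ii) and (iv). But $u_j$ is full, contrary to the choice of $k$.
\end{proof}

\begin{lemma}\label{lem:a}
If $e\in K$, then some integer is safe for $(\A_1,\neg\alpha_e)$. If $e\notin K$, then no real is safe.
\end{lemma}
\begin{proof}
Let $e\in K$ and take $k$ from Lemma~\ref{lem:descent}(b). Suppose that $L_k(\A_1)$ contains a model of $\alpha_e$, with first $\sym{init}$ header $h_i$. The guard $x=0$ puts $h_0$ at time $0$, so the guard $x\geq p$ yields $i\geq k$. All earlier headers are in $H_+$. Hence $n_i\geq i\geq k$, a contradiction. So $k$ is safe.

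Let $e\notin K$ and $p\in\RP$. Apply Lemma~\ref{lem:descent}(a) with $n=0$ and $k>\max(e,p)$. The resulting model of $\alpha_e$ starts at time $0$ and has no $\sym{init}$ header before time $k$. It therefore belongs to $L_p(\A_1)$.
\end{proof}

For the universal problem we run a single simulation. We build its first row one cell per time unit and take its last row apart at the same speed. The parameter compares the two durations. Let
\[\beta_e=\gamma_e\wedge\mu_2\wedge\G\big(\sym{halt}\to(\Gamma\U\Gamma_{\rm halt})\big)\wedge\G(\sym{end}\to\neg\X\true).\]
The last two conjuncts say that the $\sym{halt}$ row contains a halting letter and that $n_N=0$.

\begin{lemma}\label{lem:b}
If $e\in K$, then some integer is unsafe for $(\A_2,\neg\beta_e)$. If $e\notin K$, then every real is safe.
\end{lemma}
\begin{proof}
Let $e\in K$ and take $k$ from (T2). Write down blank rows of widths $0,\dots,k-1$, then the $k$-trace up to and including its first word with a halting letter, and then blank rows of widths $k-1,\dots,0$. Choose headers according to $P_2$, with $\sym{init}$ on the first and $\sym{halt}$ on the last word taken from the trace. The result is exact, and its standard timing is a model of $\beta_e$. In it, $\sym{init}$ occurs at time $k$, and $\sym{end}$ occurs $k$ time units after $\sym{halt}$. So it belongs to $L_k(\A_2)$.

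Conversely, suppose that $L_p(\A_2)$ contains a model of $\beta_e$ for some $p\in\RP$. Let $h_i=\sym{init}$ and $h_j=\sym{halt}$. The guards of $\A_2$ give $p\leq i$ and $N-j\leq p$. From Lemma~\ref{lem:rows} and $n_N=0$ we obtain
\[p\leq i\leq n_i\leq n_{i+1}\leq\dots\leq n_j\leq N-j\leq p.\]
Hence rows $i,\dots,j$ have the same width, and $u_j$ occurs in the $n_i$-trace. Since $u_j$ contains a halting letter, (T1) shows that $e\in K$.
\end{proof}

\subsection{Rotation Programs}\label{sec:rot}

The formula $\gamma_e$ depends on the punctual modality $\F_{=1}$. To do without it, we turn to a machine model that stores numbers as in Miller's construction~\cite{Mil00}.

A \emph{rotation program} $\R$ is a finite directed graph with an initial node and a set of final nodes. It has registers $\theta_1,\dots,\theta_r$ with values in $[0,1)$, all initially $0$. Each arc carries one of the updates or tests
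\[\theta_i:=\fr(\theta_i+p),\qquad\theta_i:=\fr(\theta_i-p),\qquad\theta_i=0,\qquad\theta_i>0,\qquad\theta_i\leq p,\qquad\theta_i\geq p.\]
The program \emph{accepts} a real $p\in(0,1)$ if some path from the initial node to a final node can be executed with all its tests true. We write $\Acc(\R)\subseteq(0,1)$ for the set of accepted numbers.

A deterministic counter machine has instructions that increment a counter, instructions that test a counter for zero and decrement it otherwise, and a halting instruction. Such machines can recognise every recursively enumerable set of tuples of natural numbers~\cite{Min67}. We translate them into rotation programs by storing the value $v$ of counter $i$ as $\theta_i=\fr(vp)$. Zero tests and decrements are translated directly. An increment becomes $\theta_i:=\fr(\theta_i+p)$ followed by two arcs. One tests $\theta_i>0$ and continues the computation. The other tests $\theta_i=0$ and leads to a sink node $\mathit{overflow}$.

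Let $\ord(p)$ be the least integer $d\geq1$ with $dp\in\N$, and $\ord(p)=\infty$ for irrational $p$. For $0\leq v<\ord(p)$, we have $\fr(vp)=0$ exactly if $v=0$. Induction on the number of steps gives:
\begin{itemize}
\item[(S)] Started with counter values below $\ord(p)$, the program follows the counter machine faithfully until a counter first reaches $\ord(p)$. It enters $\mathit{overflow}$ exactly when this happens.
\end{itemize}

\subsection{Encoding Rotation Programs without Punctual Intervals}

We pass through automata with several clocks. Call a parametric timed automaton \emph{tame} if it has one parameter $p$ and one parametric clock $x$, the only constraint on $x$ is $x=p$, no edge both tests and resets $x$, and there is a single initial location, which is not final.

\begin{lemma}\label{lem:tame}
From a rotation program $\R$ one can compute a tame automaton $\B$ such that $\{p\in\RP\mid L_p(\B)\neq\emptyset\}=\Acc(\R)$.
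\end{lemma}
\begin{proof}
The clocks of $\B$ are $x,z,y_0,\dots,y_r$. Letters play no role, and we write an edge as (guard; reset clocks). Every guard implicitly includes $y_0\leq1\wedge\dots\wedge y_r\leq1$. Every location has the \emph{wrap loops} $(y_j=1;\,y_j)$ for $0\leq j\leq r$. We write $\equiv$ for congruence modulo $1$.

The nodes of $\R$ are locations of $\B$, and the final nodes are the final locations. At nodes we maintain the invariant
\[\theta_i\equiv y_0-y_i\qquad(1\leq i\leq r),\]
which is unaffected by delays and wrap loops. A new initial location has the edge $(x=p\wedge z>0\wedge z<1;\,\emptyset)$ to the initial node. As $x=z$ up to that point, this edge can be taken exactly if $0<p<1$. It establishes the invariant with all registers equal to $0$. Each arc of $\R$ is replaced by a path through fresh locations, as follows.

\emph{Updates.} Let $\mathit{shift}(j)$ be the path $(y_j=1;\,x)\,(x=p;\,y_j)$. Just before the reset on its second edge we have $y_j\equiv p$. Modulo $1$, that reset therefore subtracts $p$ from $y_j$. We implement $\theta_i:=\fr(\theta_i+p)$ by $\mathit{shift}(i)$. We implement $\theta_i:=\fr(\theta_i-p)$ by concatenating the paths $\mathit{shift}(j)$ for all $j\in\{0,\dots,r\}\setminus\{i\}$. In both cases $y_0-y_i$ changes as required, and the other differences are unchanged modulo $1$.

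\emph{Tests.} Consider the edges
\[O=(y_0=1;\,x,z),\qquad E_i=(y_i=1\wedge z<1;\,\emptyset),\qquad V=(x=p;\,\emptyset).\]
The tests $\theta_i=0$ and $\theta_i>0$ become the path $OE_i$, with the additional constraint $z=0$ or $z>0$, respectively, on $E_i$. The test $\theta_i\leq p$ becomes $OE_iV$, and $\theta_i\geq p$ becomes $OVE_i$. When $E_i$ is taken we have $z\equiv y_0\equiv y_0-y_i\equiv\theta_i$ and $z<1$, so $z=\theta_i$. Thus $E_i$ is taken exactly $\theta_i$ time units after $O$, whereas $V$ is taken exactly $p$ time units after $O$. Hence each path can be completed only if its test is true, and it preserves the invariant.

This shows that $L_p(\B)\neq\emptyset$ implies $p\in\Acc(\R)$. For the converse, we check that the path of every executable arc can be traversed from any clock values that satisfy the invariant and have all $y_j\leq1$. From such values, any positive amount of time can be spent in a location so that all $y_j$ lie in $(0,1]$ at the end: take a wrap loop whenever its clock equals $1$, except at the final instant. After such a wait, $y_j\equiv0$ implies $y_j=1$.

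For $\mathit{shift}(j)$, wait a positive time until $y_j\equiv0$, take the first edge, wait $p$ time units, and take the second edge. For a true test, wait a positive time until $y_0\equiv0$ and take $O$. Then take $E_i$ and, if present, $V$ at the times determined above. These edges reset no $y_j$. So all $y_j$ lie in $(0,1]$ whenever one of them is taken, even after a zero delay, and the guard $y_i=1$ of $E_i$ holds.
\end{proof}

Next we leave $x$ to the automaton $\A_3$ and let a formula check everything else.

\begin{lemma}\label{lem:transfer}
From a tame automaton $\B$ one can compute an \MITLz{} formula $\psi$ such that, for every $p\in\RP$, we have $L_p(\B)\neq\emptyset$ if and only if $L_p(\A_3)\cap L(\psi)\neq\emptyset$.
\end{lemma}
\begin{proof}
Number the edges of $\B$ by $1,\dots,m$. Add an unguarded dummy edge $0$ that resets all clocks and enters the initial location. Let $\lambda_k$ be $\sym{reset}$ if edge $k$ resets $x$, $\sym{test}$ if it tests $x$, and $\sym{skip}$ otherwise. We encode edge $k$ by the block $\lambda_k\,\bullet^k$, whose first position is recognised by
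\[\langle k\rangle=\lambda_k\wedge\bigwedge_{j=1}^{k}\X^j{\bullet}\wedge\neg\X^{k+1}{\bullet}.\]
For a set $S$ of edges, let $\langle S\rangle=\bigvee_{k\in S}\langle k\rangle$. The formula $\psi$ is the conjunction of the following formulae.
\begin{enumerate}
\item $\langle0\rangle\wedge\G({\bullet}\vee\langle\{1,\dots,m\}\rangle)$.
\item $\Gw\big(\langle k\rangle\to(({\bullet}\U\langle N_k\rangle)\vee\eta_k)\big)$ for $0\leq k\leq m$. Here $N_k$ is the set of edges leaving the target of edge $k$, and $\eta_k$ is $\G{\bullet}$ if that target is final and $\false$ otherwise.
\item $\Gw\big(\langle R_y\rangle\to\neg(\neg\langle R_y\rangle\U_I\langle k\rangle)\big)$ for every edge $k$, every constraint $y\sim c$ in its guard with $y\neq x$, and every maximal interval $I$ of $\{v\in\RP\mid v\not\sim c\}$. Here $R_y$ is the set of edges that reset $y$, including edge $0$.
\end{enumerate}
Each interval in item 3 has left endpoint $0$ or right endpoint $\infty$. The only punctual one that can occur is $[0,0]$. We remove it by replacing $\varphi_1\U_{=0}\varphi_2$ with the equivalent formula $\zeta\wedge((\varphi_1\wedge\zeta)\U\varphi_2)$, where $\zeta=\neg\X_{(0,\infty)}\true$. Then $\psi$ is in \MITLz.

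Items 1 and 2 say that the word consists of the block of edge $0$, followed by the blocks of a path from the initial location to a final location. This path is non-empty because $\B$ is tame. Let each edge be taken at the time of the first letter of its block, measured from the first letter of the word. At the start of a block for edge $k$, the value of $y$ is the time since the latest earlier position satisfying $\langle R_y\rangle$. So item 3 says exactly that all constraints on clocks other than $x$ hold. Since the word begins with $\sym{reset}$, membership in $L_p(\A_3)$ says exactly that all constraints $x=p$ hold.

Thus a word in $L_p(\A_3)\cap L(\psi)$ yields an accepting run of $\B$. Conversely, an accepting run yields such a word: put the block of edge $0$ at time $0$, and each further block at the time of its edge.
\end{proof}

\begin{corollary}\label{cor:safe}
From a rotation program $\R$ one can compute \MITLz{} formulae $\varphi_\R$ and $\varphi'_\R$ such that the set of safe reals is $\RP\setminus\Acc(\R)$ for $(\A_3,\varphi_\R)$, and $(0,1)\setminus\Acc(\R)$ for $(\A_3,\varphi'_\R)$.
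\end{corollary}
\begin{proof}
Let $\psi$ be obtained from $\R$ by Lemmas~\ref{lem:tame} and~\ref{lem:transfer}. The formula $\chi=\sym{reset}\wedge\X\,\sym{test}\wedge\neg\X_{(0,1)}\sym{test}$ has a model in $L_p(\A_3)$ exactly if $p\notin(0,1)$. Take $\varphi_\R=\neg\psi$ and $\varphi'_\R=\neg(\psi\vee\chi)$.
\end{proof}

\subsection{The Reductions for Rational and Real Parameters}\label{sec:red}

\begin{lemma}\label{lem:c1}
For $\A_3$ and \MITLz, the problems $\AMC(\QP)$ and $\AMC(\RP)$ are $\Pi^0_1$-hard, and $\EMC(\QP)$ is $\Sigma^0_1$-hard.
\end{lemma}
\begin{proof}
Given $e$, compute a deterministic counter machine that starts with all counters $0$ and halts exactly if $e\in K$. Let it count its steps in an extra counter, so that its counters are unbounded if $e\notin K$. Translate it into a rotation program. By (S), if $e\in K$, then for $p=1/d$ with $d$ large enough the program reaches the halting node and does not reach $\mathit{overflow}$. If $e\notin K$, it reaches the halting node for no $p$, and it reaches $\mathit{overflow}$ for every rational $p\in(0,1)$.

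First let $\R$ be this program with the halting node as its only final node. For $\D\in\{\QP,\RP\}$, all values in $\D$ are safe for $(\A_3,\varphi_\R)$ exactly if $e\notin K$. Then let $\R$ have $\mathit{overflow}$ as its only final node instead. Some rational is safe for $(\A_3,\varphi'_\R)$ exactly if $e\in K$.
\end{proof}

A real parameter can hold an infinite sequence. We recall two facts about continued fractions~\cite{Khi64}. The map $(a_1,a_2,\dots)\mapsto[0;a_1,a_2,\dots]$ is a bijection from the infinite sequences of positive integers onto the irrationals in $(0,1)$. For $\sigma=(a_1,\dots,a_k)$ with $k\geq1$, the expansion of such an irrational begins with $\sigma$ exactly if the number lies in the open interval $J_\sigma$ between the rationals $[0;a_1,\dots,a_k]$ and $[0;a_1,\dots,a_{k-1},a_k+1]$.

A \emph{tree} is a non-empty prefix-closed set of finite sequences of positive integers. A \emph{branch} is an infinite sequence all of whose finite prefixes are in the tree.

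\begin{lemma}\label{lem:tree}
From a decision procedure for a tree $T$ one can compute an \MITLz{} formula $\varphi_T$ such that the set of reals that are safe for $(\A_3,\varphi_T)$ is
\[\{[0;a_1,a_2,\dots]\mid(a_1,a_2,\dots)\text{ is a branch of }T\}.\]
\end{lemma}
\begin{proof}
Compute a deterministic counter machine $\C$ that, started with counter values $(n,j,0,\dots,0)$ and $n\geq1$, halts exactly if
\begin{equation}\label{cond}
[\,j/n,\,(j+1)/n\,]\subseteq J_\sigma\quad\text{for some }\sigma\notin T.
\end{equation}
This is possible because \eqref{cond} is a recursively enumerable condition. We build a rotation program $\R$, in which all increments are translated as in Section~\ref{sec:rot}. It increments counter~1 and arrives at a node $v$. At $v$ it may enter the translation of $\C$, or it may execute the following loop and return to $v$:
\begin{quote}
Increment counter 1. Then either test $\theta_1\geq p$, or test $\theta_1\leq p$ and increment counter 2.
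\end{quote}
The final nodes are $\mathit{overflow}$ and the halting node of $\C$.

Let $p\in(0,1)$ be rational. One of the two tests is always true, so the loop can be repeated until an overflow occurs. This happens at the latest when counter 1 reaches $\ord(p)$. Hence $p\in\Acc(\R)$.

Let $p\in(0,1)$ be irrational. Then no overflow occurs. We claim that at the $n$-th visit to $v$, the first two counters hold $n$ and $\lfloor np\rfloor$. This is true for $n=1$. For $n\geq2$ put $s=\fr((n-1)p)$, so that $0<s<1$. If $\lfloor np\rfloor=\lfloor(n-1)p\rfloor$, then $\theta_1=\fr(np)=s+p>p$ at the test, and counter 2 is left alone. Otherwise $\lfloor np\rfloor=\lfloor(n-1)p\rfloor+1$ and $\theta_1=s+p-1<p$, so counter 2 is incremented. This proves the claim.

By (S), the irrational $p$ is therefore accepted exactly if \eqref{cond} holds for some $n\geq1$ and $j=\lfloor np\rfloor$. The interval $[\,j/n,(j+1)/n\,]$ contains $p$ and has length $1/n$, and every $J_\sigma$ is open. So $p$ is accepted exactly if $p\in J_\sigma$ for some $\sigma\notin T$, that is, if its expansion is not a branch of $T$. By Corollary~\ref{cor:safe}, we can take $\varphi_T=\varphi'_\R$.
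\end{proof}

\subsection{Upper Bounds}\label{sec:upper}

We use the following \emph{scaling} property. Multiplying the values of $\pi$ and all constants of $\A$ and $\varphi$ by the same positive integer does not affect whether $\pi$ is safe.

\begin{lemma}\label{lem:upper}
For arbitrary parametric timed automata and MTL, the problems $\EMC(\N)$ and $\EMC(\QP)$ are in $\Sigma^0_1$, $\EMC(\RP)$ is in $\Sigma^1_1$, and $\AMC(\D)$ is in $\Pi^0_1$ for each $\D$.
\end{lemma}
\begin{proof}
By scaling and (K1), it is decidable whether a given rational valuation is safe. This proves the claims for $\N$ and $\QP$.

Let $\rho$ be a path of $n\geq1$ edges from an initial to a final location. Consider the statement that taking these edges at times $t_1,\dots,t_n$ gives a $\pi$-run whose word is not a model of $\varphi$. Unfolding the semantics turns it into a Boolean combination of linear inequalities in the $t_i$ and the parameter values, with integer coefficients. Eliminating the existentially quantified $t_i$ gives a Boolean combination $\Phi_\rho(\pi)$ of such inequalities, computable from $\rho$. A real valuation is safe exactly if it satisfies no $\Phi_\rho$.

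This condition is arithmetical in the binary expansions of the parameter values, so $\EMC(\RP)$ is in $\Sigma^1_1$. Further, if $\Phi_\rho$ has a solution over $\RP$, it has one over $\QP$. Hence $\AMC(\RP)$ and $\AMC(\QP)$ have the same positive instances.
\end{proof}

\begin{lemma}\label{lem:domain}
For L/U automata, and likewise for reset-free automata, $\EMC(\D)$ reduces to $\EMC(\N)$ and $\AMC(\D)$ reduces to $\AMC(\N)$. The reductions preserve the class of automata, the number of clocks, and membership of the formula in MITL.
\end{lemma}
\begin{proof}
In an L/U automaton, rounding lower bounds up and upper bounds down can only shrink the language. It turns a safe valuation into a safe integer valuation. Rounding in the opposite directions turns an unsafe valuation into an unsafe integer valuation. So the answers do not depend on $\D$.

Let $\A$ be reset-free with $m$ parameters, and let $\pi$ be a real valuation. The values of $\pi$ have at most $m$ non-zero fractional parts. Choose an increasing bijection $g$ of $[0,1]$ that maps each of them to a multiple of $1/(m+1)$, and extend it to $\RP$ by $g(t+1)=g(t)+1$. For $c\in\N$ we have $g(c)=c$, and $t'-t\sim c$ holds exactly if $g(t')-g(t)\sim c$. So applying $g$ to all timestamps preserves the truth of MTL formulae. It also maps $L_\pi(\A)$ onto $L_{g\circ\pi}(\A)$, because every clock value equals the current timestamp. Hence $\pi$ is safe exactly if $g\circ\pi$ is. For $\D\in\{\QP,\RP\}$, both problems can thus be restricted to values that are multiples of $1/(m+1)$. Scaling by $m+1$ completes the reduction.
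\end{proof}

\begin{lemma}\label{lem:dec}
For MTL, the problem $\AMC(\N)$ is decidable for L/U automata and for reset-free automata.
\end{lemma}
\begin{proof}
We have to decide whether $W\subseteq L(\varphi)$, where $W$ is the union of the languages $L_\pi(\A)$ over all integer valuations.

For an L/U automaton we argue as in~\cite{HRSV02}. Replace the lower bound parameters by $0$ and delete all constraints with an upper bound parameter. Clock values are bounded along each finite run, so the resulting timed automaton accepts exactly $W$, and (K1) applies.

Let $\A$ be reset-free. We construct a timed automaton $\A'$ that simulates $\A$, using a new letter $\sym{tick}$ and a new clock $z$. It first reads $\sym{tick}$ with guard $z=0$. Every later $\sym{tick}$ has guard $z=1$ and resets $z$, and the original letters require $z<1$. When an original letter is read at time $t$, exactly $\lfloor t\rfloor+1$ ticks have been read, and $z=\fr(t)$.

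For each parameter $p$, the control of $\A'$ stores a status in $\{\mathit{below},\mathit{at},\mathit{above}\}$, meant to compare $\lfloor t\rfloor$ with $\pi(p)$. The first tick sets it nondeterministically to $\mathit{below}$ or $\mathit{at}$. At each later tick, $\mathit{below}$ may stay or become $\mathit{at}$, and the other two statuses become $\mathit{above}$. The finite status sequences produced in this way are exactly those induced by values $\pi(p)\in\N$. Now $t<\pi(p)$ holds exactly if the status is $\mathit{below}$, and $t=\pi(p)$ holds exactly if the status is $\mathit{at}$ and $z=0$. Given the status, each parametric constraint is therefore true, false, or equivalent to $z=0$ or to $z>0$, and we replace it accordingly. Let $\A'$ accept after an original letter that takes $\A$ to a final location. Then deleting the ticks from the words accepted by $\A'$ gives exactly $W$.

Obtain $\tilde\varphi$ from $\varphi$ by recursively replacing $\varphi_1\U_I\varphi_2$ with $(\sym{tick}\vee\tilde\varphi_1)\U_I(\neg\sym{tick}\wedge\tilde\varphi_2)$. By induction, $\tilde\varphi$ holds at an original position exactly if $\varphi$ holds there after the ticks are deleted. So $W\subseteq L(\varphi)$ holds exactly if all words accepted by $\A'$ are models of $\sym{tick}\U(\neg\sym{tick}\wedge\tilde\varphi)$. This is decidable by (K1).
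\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} gives all upper bounds. The formulae $\alpha_e$ and $\beta_e$ are computable from $e$, so Lemmas~\ref{lem:a} and~\ref{lem:b} give hardness in (a) and (b). Lemma~\ref{lem:c1} gives hardness in (c), except for $\EMC(\RP)$. For that problem, recall that there is a uniformly decidable sequence of trees $(T_e)_{e\in\N}$ such that $\{e\mid T_e\text{ has a branch}\}$ is $\Sigma^1_1$-complete~\cite[Ch.~16]{Rog67}. By Lemma~\ref{lem:tree}, the map $e\mapsto\varphi_{T_e}$ reduces this set to $\EMC(\RP)$ for $\A_3$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:table}]
The completeness entries follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:upper}, since $\A_1$ is both L/U and reset-free. The decidable MTL entries follow from Lemmas~\ref{lem:domain} and~\ref{lem:dec}.

For an MITL formula $\varphi$, use (K2) to form the product $\B$ of $\A$ with a timed automaton for $\neg\varphi$. It has at most one parametric clock, and $\pi$ is safe for $(\A,\varphi)$ exactly if $L_\pi(\B)=\emptyset$. By (K3), both $\EMC(\N)$ and $\AMC(\N)$ are decidable. Lemma~\ref{lem:domain} gives the remaining entries of the first row.
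\end{proof}

\section{Discussion}

The question about L/U automata raised in~\cite{Qua14} has two answers: for MTL, the existential problem is undecidable and the universal problem is decidable. Table~\ref{tab} also shows which resources our reductions need. With one clock and integer parameters, undecidability requires punctual intervals. Undecidability of the universal problem requires both a reset and a parameter that is used as a lower and as an upper bound, and so does $\Sigma^1_1$-hardness of the existential problem.

If all parameters are upper bounds, the existential problem is decidable, since it suffices to test the valuation that is $0$ everywhere. This depends on admitting the value $0$.

\begin{corollary}
There is a fixed deterministic one-clock automaton $\A_4$, whose only constraint is $x\leq p$, such that it is $\Sigma^0_1$-complete whether a given MTL formula has a safe positive rational value of $p$.
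\end{corollary}
\begin{proof}
In its initial location, $\A_4$ loops on $\sym{start}$ and on the letters of $\Gamma$, with guard $x\leq p$ and resetting $x$. The other headers lead, with guard $x\leq p$, to a final location that has an unguarded loop for every letter. We use the formula $\neg\alpha_e$.

Let $e\notin K$ and $p>0$. Apply Lemma~\ref{lem:descent}(a) with $k>e$ so large that $2/(k+1)\leq p$, and with $n=k-1$. This gives a model of $\alpha_e$ in $L_p(\A_4)$. Now let $e\in K$, and take $k$ from Lemma~\ref{lem:descent}(b). A model of $\alpha_e$ in $L_{1/k}(\A_4)$ would have $n_0+1\geq k$, so its first $\sym{init}$ row would have width at least $k$. Hence $1/k$ is safe. Membership in $\Sigma^0_1$ follows as in Lemma~\ref{lem:upper}.
\end{proof}

Lemma~\ref{lem:tree} also limits what parameter synthesis over the reals can return. By a theorem of Kleene, some decidable tree has a branch but no hyperarithmetical branch~\cite[Ch.~16]{Rog67}. For the corresponding \MITLz{} formula, $\A_3$ has a safe real value, but no safe value is hyperarithmetical, and in particular none is computable.

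We have not determined the complexity of the decidable entries of Table~\ref{tab}. It would also be interesting to know which logics between MITL and MTL keep the existential problem decidable for one clock and integer parameters.

\end{document}
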